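# Invisible Pulses: The Optimal Qubit Count of Quantum Reservoirs for Time Series Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum reservoir can learn a set of labelled windows only if measurements can tell the resulting states apart. For the QuaRK learner, Aaraba et al. prove that on the order of $\varepsilon^{-2}\log(wN)$ qubits suffice to interpolate $N$ windows of length $w$, assuming exact expectation values. We determine how far this count can be lowered when only polynomially many shots are available. For any random reservoir with an analytic input encoding and too few qubits, we construct two fixed, well-separated windows whose states are superpolynomially close. With $R$ sub-reservoirs, the threshold is $\frac12\log_2(w/R)$ qubits for unitary encodings followed by a reset, as in QuaRK, and $\frac14\log_2(w/R)$ qubits for general channels. Explicit reservoirs attain both thresholds up to $O(\log\log w)$. At fixed reservoir size, the two windows are a constant distance apart while their states are $e^{-\Omega(w/\log w)}$-close, whatever the contraction rate. Finally, the optimal qubit count for a Johnson–Lindenstrauss embedding of windows into $k$-local Pauli features is $\Theta(\log w+(\varepsilon^{-2}\log N)^{1/k})$.

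## 1 Introduction

Quantum reservoir computing feeds a time series into a fixed quantum system and trains only a classical readout [6, 9]. The system is usually drawn at random, independently of the data. If it sends two windows with different labels to nearly the same state, no training can repair the loss.

Aaraba, Cherkaoui, Ahmad and Wang [1] address this issue for their learner QuaRK. They fix $N$ windows of length $w$ and draw a reservoir whose inputs pass through a Johnson–Lindenstrauss (JL) projection. They prove that $n=\Omega(\varepsilon^{-2}\log(wN/\delta))$ qubits allow a kernel readout to interpolate the labels with probability $1-\delta$. Their theorem assumes exact features and does not bound the interpolation norm $\Lambda^\star$. Its proof uses the projection only through injectivity on a finite set, which holds almost surely even for $n=1$. The qubit count therefore becomes a real constraint only when the features must be resolved by measurement.

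Earlier work does not settle this question. The injectivity criteria of Martínez-Peña and Ortega [12] are qualitative. Capacity bounds [7] limit how many inputs can be recalled at once. Dimension counting yields colliding windows, but they depend on the sampled reservoir, whereas [1] fixes the dataset first. The closest quantitative works concern linear reservoirs or linear response. They include restricted isometry estimates [5], the Fisher information analysis of Wang and Qiu [17], and the work of Boutaib [4], who bounds the expected separation of Gaussian linear reservoirs and leaves nonlinear ones open. Other memory limits assume scrambling [18] or depolarizing noise [3].

We allow any distribution over reservoirs, assume neither noise nor scrambling, and control all orders of the nonlinear response. Our contributions are as follows.

1. We construct two pulses on which every small analytic reservoir acts almost identically, with high probability. They give exponential lower bounds on the readout norm and the measurement budget.
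2. We find the number of qubits needed to separate two windows, including its leading constant. In particular, the $\log w$ term of [1] is necessary even for $N=2$.
3. We find the optimal qubit count for a JL embedding of whole windows into the measured features. For the 2-local observables of [1], it is $\Theta(\log w+\varepsilon^{-1}\sqrt{\log N})$.

Section 2 introduces the setting, Section 3 presents the results, and Section 4 concludes. The proofs are in the appendices.

## 2 Framework and background

### 2.1 Notation

Inputs lie in $\mathcal I=(-1,1)^d$, and $u$ is the first coordinate vector. A window is $\mathbf x=(x_1,\dots,x_w)\in\mathcal I^w$, with $w\ge2$. Its norms $\|\mathbf x\|_2$ and $\|\mathbf x\|_\infty$ are taken in $\mathbb R^{dw}$. On matrices, $\|\cdot\|_1$ is the trace norm. Maps on matrices carry the induced norm, in which channels are contractions. We write $\rho_+$ for a tensor power of $|+\rangle\langle+|$, and $\log$ for $\log_2$.

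### 2.2 Quantum reservoir featurizers

A *featurizer* consists of $R$ sub-reservoirs on $n$ qubits each. Sub-reservoir $r$ has input-dependent channels $T_r(x)$ and an initial state $\rho_r^{\rm in}$, and it maps a window to
$$H^{T_r}(\mathbf x)=T_r(x_w)\cdots T_r(x_1)\,\rho_r^{\rm in}.$$
The feature vector $\Phi(\mathbf x)\in\mathbb R^{R|\mathcal O|}$ lists the expectations of a chosen set $\mathcal O$ of $k$-local Pauli observables. The law of a random featurizer may depend on $w$, $d$ and $N$, but not on the dataset.

A *reset featurizer* has unitaries $V_r(x)$, rates $\lambda_r\in[0,1]$ and states $\rho_r^{\rm res}$ such that
$$T_r(x)\rho=\lambda_rV_r(x)\rho V_r(x)^\dagger+(1-\lambda_r)\operatorname{Tr}[\rho]\,\rho_r^{\rm res}.$$

A featurizer has *gain* $B\ge1$ if each map $z\mapsto T_r(zu)$ extends holomorphically to $|z|<1/B$, with
$$\|T_r(zu)-T_r(0)\|\le B|z|.$$
For reset featurizers we require the same of $V_r$, in operator norm. Every real-analytic encoding has a finite gain.

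QuaRK is a reset featurizer with $\rho_r^{\rm in}=\rho_r^{\rm res}=\rho_+$ and $V_r(x)=W_r\bigotimes_jR_y(\pi\tanh(\Pi x)_j)$, where $\Pi$ has i.i.d. $\mathcal N(0,1/n)$ entries. Put $c=\max\{1,\sum_j|(\Pi u)_j|\}$. For $|z|<1/(4c)$,
$$\|V_r(zu)-V_r(0)\|\le e^{2c|z|}-1\le4c|z|,$$
and hence $\|T_r(zu)-T_r(0)\|\le12c|z|$. By Markov's inequality, QuaRK has gain $12\sqrt n/\delta$ with probability at least $1-\delta$. Our lower bounds apply to it conditionally on this event.

### 2.3 Separating windows with finitely many shots

A random featurizer of gain $B$ has *margin* $\gamma$ if every pair of windows with $\|\mathbf x-\mathbf x'\|_\infty\ge1/(Bw)$ satisfies
$$\Pr\Big[\max_r\|H^{T_r}(\mathbf x)-H^{T_r}(\mathbf x')\|_1\ge\gamma\Big]\ge\tfrac23 .$$
An inverse-polynomial margin is necessary for distinguishing such windows with polynomially many shots, even by joint measurements. The definition excludes infinitesimally close windows. Cancelling the linear response therefore does not suffice for a lower bound, since the higher-order terms could still have polynomial size.

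## 3 Methodology and analysis

### 3.1 Invisible pulses

We use two pulses with the same slowly varying envelope and the same carrier frequency, but different carrier phases. The idea comes from laser physics, where the dependence on this phase is expanded in a Fourier series and is known to fade for long pulses [15]. Exponential estimates of this kind are classical in adiabatic theory under spectral gap assumptions [14]. We need an estimate for arbitrary channels, with no gap assumption and with the correct dependence on the dimension. Define
$$M=\begin{cases}2R\,4^n&\text{for reset featurizers},\\ R\,16^n&\text{for general featurizers}.\end{cases}$$
The following theorem is proved in Appendix A.

**Theorem 1 (Invisible pulses).** *Let $m\ge8$ be an integer and $0<\delta\le1/2$. There are integers $K$ and $L$ with*
$$K=O\Big(\min\Big\{\frac{mM}{\delta},\ \frac{M^2}{\delta^2}\log^2\frac M\delta\Big\}\Big),\qquad 1000K\le L\le500Km\ln(10m),$$
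*for which the following holds. For every random featurizer of gain $B$, there are deterministic sequences $\mathbf p,\mathbf p'\in\mathcal I^L$ with*
$$\|\mathbf p\|_\infty,\ \|\mathbf p'\|_\infty\ \le\ \frac1{1000BK}\ \le\ \|\mathbf p-\mathbf p'\|_\infty$$
*such that, with probability at least $1-\delta$,*
$$\max_r\|H^{T_r}(\mathbf x)-H^{T_r}(\mathbf x')\|_1\le5\cdot2^{-m}\tag{1}$$
*for all windows $\mathbf x,\mathbf x'$ that differ by the replacement of one block $\mathbf p$ with $\mathbf p'$.*

The first bound on $K$ makes (1) superpolynomially small as soon as $w$ exceeds $M$ by a suitable polylogarithmic factor. The second bound does not involve $m$. For fixed $n,R,B,\delta$, it gives windows a constant distance apart whose states are $e^{-\Omega(w/\log w)}$-close. Fading memory plays no role: the theorem holds for $\lambda_r=1$, and the pulse may sit at the end of the window.

Proposition 2 in Appendix B shows that little can be improved here. One qubit achieves margin $e^{-O(w)}$ on scalar inputs, so the exponent is optimal up to the logarithm. One qubit that first rounds its inputs achieves polynomial separation, so analyticity cannot simply be dropped.

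### 3.2 Reservoirs that realize a linear map

For the converse we program the linear response of a weakly driven reservoir. As in quantum Fourier models [16], the available frequencies come from differences of eigenvalues. We arrange for them to fill a grid of at least $w$ points. Let $\bar\Phi$ be the sum of the feature vectors of the $R$ sub-reservoirs. The next theorem is proved in Appendix B.

**Theorem 2 (Realization of linear maps).** *Let $R\le w$ and $0<\varepsilon<1$, and let $A:\mathbb R^{dw}\to\mathbb R^J$ be linear with entries in $[-1,1]$. There is a reset featurizer of gain $1$, with $\rho_r^{\rm in}=\rho_r^{\rm res}=\rho_+$, $\lambda_r=1-1/(2w)$, $|\mathcal O|=J$ and*
$$n\le\tfrac12\log(w/R)+k\lceil J^{1/k}\rceil+3,$$
*such that all windows satisfy*
$$\|\bar\Phi(\mathbf x)-\bar\Phi(\mathbf x')-\eta A(\mathbf x-\mathbf x')\|_2\le\varepsilon\eta\|\mathbf x-\mathbf x'\|_\infty .\tag{2}$$
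*Here $\eta\ge\varepsilon(dwJ)^{-O(1)}$ does not depend on $A$. If $J=1$, then (2) can also be achieved with $n\le\frac14\log(w/R)+3$, using strictly contractive channels of gain $1$ and one single-qubit observable.*

The first construction keeps the reset channel, the initial state and the type of measurement used in [1]. Only the unitary is redesigned.

### 3.3 Optimal qubit counts

The corollaries in this subsection and the next are proved in Appendix C. In the first two, $C$ is any sufficiently large constant, and implied constants may depend on $C$ and $k$.

**Corollary 1 (Separation threshold).** *Let $d,R\le w$. The least $n$ for which some random featurizer has margin $w^{-C}$ is*
$$\tfrac12\log(w/R)+O(\log\log w)\quad\text{among reset featurizers},$$
$$\tfrac14\log(w/R)+O(\log\log w)\quad\text{among all featurizers}.$$

The constant $\frac14$ means that a density matrix with $O(\sqrt w)$ entries suffices. A general channel can combine a frequency of the state before an input with a frequency of the observable after it, which squares the number of available frequencies.

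Call a random featurizer an *$(N,\varepsilon)$-embedding* if it has gain at most $w^C$ and there is a scale $c\ge w^{-C}$ with the following property. For every set of $N$ windows, with probability at least $2/3$, all pairs in the set satisfy
$$(1-\varepsilon)\|\mathbf x-\mathbf x'\|_2^2\le c^{-2}\|\Phi(\mathbf x)-\Phi(\mathbf x')\|_2^2\le(1+\varepsilon)\|\mathbf x-\mathbf x'\|_2^2 .$$

**Corollary 2 (Optimal JL reservoirs).** *Let $R=1$, $d\le w$, $N\ge2$, $\varepsilon\le1/2$ and $\varepsilon^{-2}\log N\le\min\{N,dw\}^{0.9}$. The least $n$ for which an $(N,\varepsilon)$-embedding exists is*
$$\Theta\big(\log w+(\varepsilon^{-2}\log N)^{1/k}\big),$$
*both among reset featurizers and among all featurizers.*

Compared with the count $\varepsilon^{-2}\log(wN)$ of [1], the factor $\varepsilon^{-2}$ disappears from the $\log w$ term, and the remaining term is replaced by its $k$-th root. The guarantee is also stronger, since it concerns the measured features of whole windows.

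### 3.4 Learning theoretic consequences

**Corollary 3 (Cost of learning).** *On the event of Theorem 1, the following hold.*

*(a) Let $w\ge L$. Pad $\mathbf p,\mathbf p'$ with zeros and label them $+1,-1$. Every interpolating readout in the Matérn RKHS of [1], with smoothness $\nu>1$ and lengthscale $\xi$, has norm at least*
$$\frac25\,\xi\,2^m\sqrt{\frac{\nu-1}{\nu R|\mathcal O|}} .$$

*(b) Let $w\ge2L+2$. There is a stationary, geometrically $\beta$-mixing process, depending only on $\mathbf p$ and $\mathbf p'$, whose label $Y\in\{\pm1\}$ is a function of the current window. Every predictor that accesses the test window through $S$ copies of each sub-reservoir state has mean squared error at least $1-3RS\,2^{-m}$.*

For QuaRK with fixed $n$ and $R$, a dataset of two windows therefore forces $\Lambda^\star/\xi\ge e^{\Omega(w/\log w)}$. By (b), neither a different readout nor more training data removes the obstruction. Beating the zero predictor by a constant takes $e^{\Omega(w/\log w)}$ shots.

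## 4 Conclusion

With polynomially many shots, a random analytic reservoir needs logarithmically many qubits in the window length, even for two windows. We found the leading constant for reset reservoirs and for general channels, as well as the optimal dependence on the dataset size for JL embeddings.

Two questions remain open. Our constructions use unrestricted unitaries and channels, and we do not know whether the Ising circuits of [1] reach a polynomial margin with $O(\log w)$ qubits. We also do not know the exact decay of the best margin when $M$ is a fractional power of $w$.

## A Material related to the lower bound

The proof follows one harmonic of the carrier phase as the envelope is moved in time. By analyticity, this harmonic varies slowly. By time homogeneity, it oscillates unless the carrier resonates with the reservoir. Both can hold only if the harmonic is exponentially small. Claim 1 shows that resonances are rare, and Claim 2 makes this comparison precise.

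### A.1 Useful results

A *family* is a triple $(E,E_0,\mathcal A)$ with the following properties:

- $E$ is a finite-dimensional complex normed space.
- $\mathcal A(z)$ is an operator on $E$, holomorphic in $|z|<1$, with $\|\mathcal A(z)-\mathcal A(0)\|\le|z|$.
- $\|\mathcal A(z)\|\le1$ for real $z$.
- $E_0\subset E$ is a subspace invariant under $\mathcal A_0:=\mathcal A(0)$.

Its *size* is $\dim E\cdot\dim E_0$. For a scalar sequence $p$, write $\mathcal A[p]=\mathcal A(p_L)\cdots\mathcal A(p_1)$.

Fix a finite list of families of total size at most $M$, and an integer $K\ge1$. Let $\mathcal V\subset\mathbb C^K$ be the span of the sequences
$$\big(\psi(\mathcal A_0^{K-1-t}X\mathcal A_0^{t}v)\big)_{t=0}^{K-1},\tag{3}$$
taken over all families in the list, linear functionals $\psi$ on $E$, operators $X$ on $E$, and vectors $v\in E_0$. For an orthonormal basis $(e^\alpha)$ of $\mathcal V$, put
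$$\mu(\theta)=\frac1K\sum_\alpha\Big|\sum_{t=0}^{K-1}e^{i\theta t}e^\alpha_t\Big|^2 .$$
Call $\theta$ *resonant* if $\mu(\theta)>2^{-10}$.

**Claim 1 (Resonances are rare).**

*(i) If $\theta$ is not resonant, then $\big|K^{-1}\sum_te^{i\theta t}y_t\big|\le\|y\|_\infty/32$ for every $y\in\mathcal V$.*

*(ii) A uniform $\theta\in[0,2\pi)$ is resonant with probability at most $2^{10}M/K$.*

*(iii) If $K=Q^2$, then at most $2^{11}M$ of the numbers $2\pi\ell/q$, with $q\le Q$ prime and $0<\ell<q$, are resonant.*

*Proof.* By the Cayley–Hamilton theorem, there are scalars $b_i(j)$ and $c_{i'}(j)$ with
$$\mathcal A_0^j=\sum_{i<\dim E}b_i(j)\mathcal A_0^i,\qquad \mathcal A_0^j|_{E_0}=\sum_{i'<\dim E_0}c_{i'}(j)\mathcal A_0^{i'}|_{E_0}.$$
The sequences (3) of one family thus lie in the span of the sequences $t\mapsto b_i(K-1-t)c_{i'}(t)$. Hence $\dim\mathcal V\le M$.

For (i), expand $y$ in the basis and apply Cauchy–Schwarz:
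$$\Big|\sum_te^{i\theta t}y_t\Big|\le\sqrt{K\mu(\theta)}\,\|y\|_2\le K\sqrt{\mu(\theta)}\,\|y\|_\infty .$$
For (ii), the mean of $\mu$ is $\dim\mathcal V/K$ by Parseval's identity, and Markov's inequality applies.

For (iii), we use the large sieve inequality [13]: for all $y\in\mathbb C^K$,
$$\sum_{q\le Q}\ \sum_{\substack{1\le \ell\le q\\ \gcd(\ell,q)=1}}\Big|\sum_{t=0}^{K-1}y_te^{2\pi i\ell t/q}\Big|^2\le(K+Q^2)\|y\|_2^2 .$$
Applied to each $e^\alpha$, it shows that the values $\mu(2\pi\ell/q)$ sum to at most $2M$. ∎

We now define the pulses. Set
$$\sigma=100Km,\qquad a=\frac1{1000K},\qquad s=\lceil\sigma\ln(10m)\rceil,\qquad L=4s+1 .$$
Then $L$ satisfies the bounds in Theorem 1. With the envelope $g(t)=e^{1-\cosh t}$, let
$$p_j(\tau,\varphi)=a\,g\Big(\frac{j-\tau}\sigma\Big)\cos(\Omega j+\varphi),\qquad -2s\le j\le2s,$$
where $\Omega$ is real. For a family in the list, put
$$F(\tau,\varphi)=\mathcal A[p(\tau,\varphi)],\qquad F_\ell(\tau)=\frac1{2\pi}\int_0^{2\pi}F(\tau,\varphi)e^{-i\ell\varphi}\,d\varphi .$$

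**Claim 2 (Decay of the harmonics).** *For every $\ell\in\mathbb Z$, $\|F_\ell(0)\|\le e^{m-|\ell|}$. If $\ell\Omega$ is not resonant, then $\|F_\ell(0)|_{E_0}\|\le2\cdot4^{-m}$.*

*Proof.* **Step 1: a complex bound.** For real $t$ and $|t'|\le1$ we have $\cos t'\ge1/2$, so
$$|g(t+it')|=e^{1-\cosh t\cos t'}\le e^{1/2-t^2/4}.$$
For $|\operatorname{Im}\tau|\le\sigma$ and $|\operatorname{Im}\varphi|\le1$, it follows that $|p_j|\le3a<1$ and
$$\sum_j|p_j|\le a\,e^{1/2}\cosh(1)\,(1+2\sqrt\pi\,\sigma)\le10a\sigma=m .$$
Thus $F$ is holomorphic near this region, where $\|F\|\le\prod_j(1+|p_j|)\le e^m$. Shifting the contour in $\varphi$ proves the first assertion.

For the second, fix $v\in E_0$ and a functional $\psi$, both of norm one. Put $f(\tau)=\psi(F_\ell(\tau)v)$ and $\theta=\ell\Omega$. Let $G$ be the averaging operator
$$Gf(t)=\frac1K\sum_{j=0}^{K-1}f(t+j).$$

**Step 2: slow variation.** Cauchy's estimate gives $|f^{(m)}|\le m!\,e^m\sigma^{-m}$ on the real line. The operator $(1-G)^m$ is an average of $m$-fold finite differences, each with steps smaller than $K$. Therefore, for real $t$,
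$$|(1-G)^mf(t)|\le K^m\sup_{\mathbb R}|f^{(m)}|\le(e/100)^m\le32^{-m}.\tag{4}$$

**Step 3: oscillation.** Let $X(\varphi)$ be the ordered product of $\mathcal A(p_j(0,\varphi))$ over $|j|\le s$. Its Fourier coefficients satisfy $\|X_\ell\|\le1$.

Let $0\le t\le s$ be an integer and let $\varphi$ be real. For $|j-t|\le s$ we have $p_j(t,\varphi)=p_{j-t}(0,\varphi+\Omega t)$. Replace the remaining factors of $F(t,\varphi)$ by $\mathcal A_0$, one at a time. All factors are contractions, so
$$\|F(t,\varphi)-\mathcal A_0^{s-t}X(\varphi+\Omega t)\mathcal A_0^{s+t}\|\le2a\sigma\int_{s/\sigma}^\infty g\le\frac m5e^{1-5m}\le32^{-m}.$$
Here we used $g\le-g'$ on $[1,\infty)$ and $\cosh(s/\sigma)\ge5m$. Taking Fourier coefficients gives
$$|f(t)-e^{i\theta t}y_t|\le32^{-m},\qquad y_t:=\psi(\mathcal A_0^{s-t}X_\ell\mathcal A_0^{s+t}v).\tag{5}$$

We have $|y_t|\le1$. Moreover, every block of $K$ consecutive terms of $y$ has the form (3), and so lies in $\mathcal V$. The operator $G$ maps $e^{i\theta t}y_t$ to $e^{i\theta t}y'_t$, where
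$$y'_t=\frac1K\sum_{j=0}^{K-1}e^{i\theta j}y_{t+j}.$$
The sequence $y'$ is shorter by $K-1$ terms. Its blocks again lie in $\mathcal V$, by linearity, and Claim 1(i) gives $\|y'\|_\infty\le\|y\|_\infty/32$. Iterate this $m$ times. Since $s\ge2mK$ and $G$ does not increase the error in (5),
$$|G^mf(t)|\le2\cdot32^{-m}\qquad\text{for all integers }0\le t\le mK.\tag{6}$$

**Step 4: combining the bounds.** We use the binomial splitting familiar from maximally flat filters [8]:
$$f(0)=\sum_{j=0}^{2m}\binom{2m}j\,G^j(1-G)^{2m-j}f(0).$$
Each operator in this sum is $G^m$ or $(1-G)^m$, multiplied by $m$ further factors. Each further factor is a combination of shifts by $0,\dots,K-1$ whose coefficients have absolute sum at most $2$. Hence (4) and (6) give
$$|f(0)|\le4^m\cdot2^m\cdot2\cdot32^{-m}=2\cdot4^{-m}.$$
Taking the supremum over $\psi$ and $v$ finishes the proof. ∎

**Proposition 1 (A universal random pair).** *Given $m,\delta,M$, there are $K,L$ as in Theorem 1 and a random pair $p,p'\in[-a,a]^L$, with $\|p-p'\|_\infty\ge a$, that has the following property. For every list of families of total size at most $M$, with probability at least $1-\delta$, all families in the list satisfy*
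$$\|(\mathcal A[p]-\mathcal A[p'])|_{E_0}\|\le2^{-m}.$$

*Proof.* We take $p=p(0,0)$ and $p'=p(0,\varphi_1)$ for a random choice of $(\Omega,\varphi_1)$. Call this choice *good* if, for each $0<|\ell|\le3m$, either $\ell\Omega$ is not resonant or $e^{i\ell\varphi_1}=1$. Use whichever of the following options has the smaller $K$.

- *Uniform carrier.* Let $K=\lceil6\cdot2^{10}mM/\delta\rceil$. Draw $\Omega$ uniformly and put $\varphi_1=\pi$. Each $\ell\Omega$ with $\ell\neq0$ is uniform modulo $2\pi$. By Claim 1(ii) and a union bound, the choice is good with probability at least $1-\delta$.
- *Rational carrier.* Draw $q$ uniformly from the first $\lceil2^{11}M/\delta\rceil$ odd primes. Let $Q$ be the largest of these primes and let $K=Q^2$. Chebyshev's bound gives $Q=O((M/\delta)\log(M/\delta))$. Put $\Omega=2\pi/q$ and $\varphi_1=\pi(1-1/q)$. Then $e^{i\ell\varphi_1}=1$ whenever $q$ divides $\ell$. By Claim 1(iii), the choice is good with probability at least $1-\delta$.

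In both cases $p_0-p'_0=a(1-\cos\varphi_1)\ge a$. We also have
$$\mathcal A[p]-\mathcal A[p']=\sum_{\ell\ne0}F_\ell(0)(1-e^{i\ell\varphi_1}).$$
For a good choice, Claim 2 bounds the norm of this operator on $E_0$ by
$$24m\,4^{-m}+4\sum_{\ell>3m}e^{m-\ell}\le27m\,4^{-m}\le2^{-m},$$
where the last inequality uses $m\ge8$. ∎

### A.2 Proof of Theorem 1

Put $\mathbf p=(p_ju/B)_j$ and $\mathbf p'=(p'_ju/B)_j$, and first fix a realization of the featurizer.

In the general case, use one family for each $r$. Take $\mathcal A(z)=T_r(zu/B)$, and let $E=E_0$ be the space of all matrices with the trace norm. The total size is $R\,16^n$. On the event of Proposition 1, $\|T_r[\mathbf p]-T_r[\mathbf p']\|\le2^{-m}$ for all $r$.

In the reset case, let $\bar\rho_r$ be a stationary state of $T_r(0)$, and use two families for each $r$:

- $\mathcal A(z)=T_r(zu/B)$ on all matrices, with $E_0=\mathbb C\bar\rho_r$;
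- $\mathcal A(z)=V_r(zu/B)$, with $E=E_0=\mathbb C^{2^n}$.

The total size is $2R\,4^n$. For any state $\rho$, the matrix $\rho-\bar\rho_r$ is traceless, so
$$T_r[\mathbf p]\rho=T_r[\mathbf p]\bar\rho_r+\lambda_r^L\,V_r[\mathbf p](\rho-\bar\rho_r)V_r[\mathbf p]^\dagger .$$
On the event of Proposition 1, replacing $\mathbf p$ with $\mathbf p'$ changes the first term by at most $2^{-m}$. It changes the second by at most $2\cdot2^{-m}\|\rho-\bar\rho_r\|_1\le4\cdot2^{-m}$.

In both cases the bound holds for every incoming state, and later channels cannot increase it. This proves (1) with probability at least $1-\delta$ over the pair. The law of the pair does not depend on the featurizer. By Fubini's theorem, some fixed pair satisfies (1) with probability at least $1-\delta$ over the featurizer. ∎

## B Material related to the constructions

### B.1 Proof of Theorem 2

**Setup.** Let $b=2$ for the reset construction and $b=4$ for the general one. Let $q$ be the least power of two with $Rq^b\ge w$, so that $Rq^b\le16w$. Put $\omega=e^{2\pi i/(Rq^b)}$ and $\lambda=1-1/(2w)$, and note that $\lambda^w\ge1/2$.

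The *clock register* has dimension $D=4q$, hence at most $\frac1b\log(w/R)+3$ qubits. Its basis is $|i,a\rangle$, with $1\le i\le4$ and $0\le a<q$. Define $W_r|i,a\rangle=\omega^{e_i(a)}|i,a\rangle$, where
$$e_1(a)=a+(r-1)q^b,\qquad e_2(a)=-qa,\qquad e_3(a)=-q^2a,\qquad e_4(a)=q^3a .$$

By discrete Fourier inversion, any $c_0,\dots,c_{w-1}\in\mathbb R^d$ can be written as
$$c_t=\operatorname{Re}\sum_{f=0}^{Rq^b-1}\hat c_f\,\omega^{ft},\qquad\|\hat c_f\|_\infty\le\max_t\|c_t\|_\infty.\tag{7}$$
Write $(A\mathbf x)_j=\sum_{t=0}^{w-1}A_{j,t}^\top x_{t+1}$, and set
$$\Gamma=32dJw^2D^{3/2},\qquad\eta=\frac{\varepsilon}{16R\sqrt J\,\Gamma^2w^2}.$$
In each construction we choose vectors $\gamma\in\mathbb C^d$ so that the derivative of $\bar\Phi$ at the zero window is $\eta A$. The absolute values of all their entries will sum to at most $\Gamma$.

**Reset construction.** Add an output register of $k\lceil J^{1/k}\rceil$ qubits. Choose $J$ distinct products $P_1,\dots,P_J$ of $k$ Pauli $Z$ operators on it. Let $O_j$ be $P_j$ with one $Z$ replaced by $Y$, and take $\mathcal O=\{O_1,\dots,O_J\}$. Then $O_jP_j$ is $i$ times a single Pauli $X$, while $P_jP_{j'}$ is a nontrivial product of $Z$ operators for $j\ne j'$. Hence
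$$-i\operatorname{Tr}\big(\rho_+[O_j,P_{j'}]\big)=2\delta_{jj'}.\tag{8}$$

As $(r,a_1,a_2)$ varies, $f=e_1(a_1)-e_2(a_2)$ takes each value in $\{0,\dots,Rq^2-1\}$ once. Define
$$C_{r,j}(x)=\sum_{a_1,a_2}(\gamma_{j,f}^\top x)\,|2,a_2\rangle\langle1,a_1|+\text{h.c.},$$
$$V_r(x)=(W_r\otimes I)\exp\Big(-i\eta\sum_jC_{r,j}(x)\otimes P_j\Big).$$
Then
$$\sum_r\operatorname{Tr}\big[C_{r,j}(x)W_r^t\rho_+W_r^{-t}\big]=c_{j,t}^\top x,\qquad c_{j,t}:=\frac2D\operatorname{Re}\sum_f\gamma_{j,f}\,\omega^{ft}.$$

After $t$ zero inputs, the output register is in the state $\rho_+$ and the clock is in the state
$$\lambda^tW_r^t\rho_+W_r^{-t}+(1-\lambda)\sum_{t'<t}\lambda^{t'}W_r^{t'}\rho_+W_r^{-t'}.$$
The observable $O_j$ commutes with $W_r$, and each reset multiplies a traceless perturbation by $\lambda$. By (8), the gradient of $\bar\Phi_j$ in $x_{t+1}$ at the zero window is therefore
$$2\eta\lambda^{w-t}\Big(\lambda^tc_{j,t}+(1-\lambda)\sum_{t'<t}\lambda^{t'}c_{j,t'}\Big).$$

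Equating this with $\eta A_{j,t}$ gives a triangular system for the vectors $\lambda^tc_{j,t}$, with right-hand side $\lambda^{t-w}A_{j,t}/2$. Its matrix is within $(1-\lambda)w=1/2$ of the identity in the $\ell_\infty$ operator norm. The solution thus satisfies $\|c_{j,t}\|_\infty\le4$. By (7), it is realized with $\|\gamma_{j,f}\|_\infty\le2D$.

**General construction.** Here $J=1$. Use the clock register alone, starting in $\rho_+$. As $(r,a_1,\dots,a_4)$ varies,
$$f=e_1(a_1)-e_2(a_2)-e_3(a_3)+e_4(a_4)$$
takes each value in $\{0,\dots,Rq^4-1\}$ once. Define
$$\begin{aligned}\mathcal L_{r,x}(\rho)=\sum_{a_1,\dots,a_4}\Big(&(\gamma_f^\top x)\,\langle1,a_1|\rho|2,a_2\rangle\,|3,a_3\rangle\langle4,a_4|\\&+(\bar\gamma_f^\top x)\,\langle2,a_2|\rho|1,a_1\rangle\,|4,a_4\rangle\langle3,a_3|\Big),\end{aligned}$$
$$T_r(x)\rho=\lambda W_r\rho W_r^\dagger+(1-\lambda)\big(\operatorname{Tr}[\rho]\,I/D+\eta\mathcal L_{r,x}(\rho)\big).$$

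The map $\rho\mapsto\operatorname{Tr}[\rho]I/D$ has Choi matrix $I/D$. The map $\eta\mathcal L_{r,x}$ has traceless values and a Hermitian Choi matrix of norm at most $2\eta\Gamma\le1/D$. Thus $T_r(x)$ is a channel. It contracts traceless matrices by the factor $\lambda+(1-\lambda)2\eta\Gamma<1$.

Measure the Hadamard transform $O$, all of whose entries are $\pm D^{-1/2}$. After $t$ zero inputs,
$$\langle1,a_1|\rho|2,a_2\rangle=\lambda^t\omega^{(e_1(a_1)-e_2(a_2))t}/D.$$
The $w-1-t$ steps after the input $x_{t+1}$ multiply $|3,a_3\rangle\langle4,a_4|$ by $(\lambda\omega^{e_3(a_3)-e_4(a_4)})^{w-1-t}$. The gradient of $\bar\Phi$ in $x_{t+1}$ is therefore
$$2\eta\operatorname{Re}\sum_f\kappa_f\gamma_f\,\omega^{ft},\qquad|\kappa_f|=(1-\lambda)\lambda^{w-1}D^{-3/2},$$
where $\kappa_f$ does not depend on $t$. By (7), this equals $\eta A_{1,t}$ for a choice with $\|\gamma_f\|_\infty\le2wD^{3/2}$. Finally, $O$ is a traceless Hermitian involution, so a change of basis of the whole reservoir turns it into a single-qubit $Z$.

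**Gain and remainder.** In both constructions,
$$\|T_r(zu)-T_r(0)\|\le e^{4\eta\Gamma|z|}-1\le|z|\qquad(|z|<1),$$
and in the reset case the same bound holds for $V_r$. So the gain is $1$.

On real inputs, the first and second derivatives of $T_r$ along directions of unit $\ell_\infty$ norm are bounded by $4\eta\Gamma$ and $16\eta^2\Gamma^2$. Channels are contractions, so the product rule bounds the second derivative of $\bar\Phi$ by
$$R\sqrt J\cdot16\eta^2\Gamma^2w^2=\varepsilon\eta .$$
Throughout $\mathcal I^w$, the derivative of $\bar\Phi$ thus differs from $\eta A$ by at most $\varepsilon\eta$ as a map from $\ell_\infty$ to $\ell_2$. Integrating along the segment from $\mathbf x'$ to $\mathbf x$ proves (2). ∎

### B.2 One-qubit reservoirs

**Proposition 2 (What one qubit achieves).** *For $d=1$, a one-qubit unitary featurizer of gain $1$ has margin $e^{-O(w)}$. If it may first round its inputs, it separates each pair with $\|\mathbf x-\mathbf x'\|_\infty\ge1/w$ by $w^{-O(1)}$, with probability at least $2/3$.*

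*Proof.* Start in $|0\rangle$ and use $V(x)=R_z(\Omega)R_y(\eta x)$, with $\Omega$ uniform. Put $y=\mathbf x-\mathbf x'$, $y(z)=\sum_ty_tz^{w-t}$ and $h=\sum_t|y_t|$. As in the last step above, the two values of $\langle X\rangle+i\langle Y\rangle$ differ in modulus by at least
$$\eta|y(e^{i\Omega})|-2\eta^2w^2\|y\|_\infty .$$
Let $\mathcal M=\exp\mathbb E\ln|y(e^{i\Omega})|$ be the Mahler measure. Apply Markov's inequality to the nonnegative variable $\ln(h/|y(e^{i\Omega})|)$. With probability at least $2/3$, we obtain $|y(e^{i\Omega})|\ge\mathcal M^3/h^2$.

Mahler's inequality [11] states that $\mathcal M\ge2^{-\deg y}h$. Taking $\eta=8^{-w}/(4w^2)$ proves the first assertion.

For the second, round the inputs to the nearest multiple of $1/(2w)$ and apply the same argument to the rounded windows. Their difference is nonzero and has $h\le2w$. By Jensen's formula, $\mathcal M$ is at least the modulus of the leading coefficient, hence at least $1/(2w)$. Take $\eta=(2w)^{-5}/(8w^2)$. ∎

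## C Proofs of the corollaries

### C.1 Proof of Corollary 1

For the lower bounds, apply Theorem 1 with $\delta=1/2$ and $m=\lceil C\log w\rceil+8$. Suppose that $L\le w$, and pad both pulses with zeros. The resulting windows are at distance at least $1/(1000BK)\ge1/(Bw)$. With probability at least $1/2$, their states are less than $w^{-C}$ apart, which contradicts margin $w^{-C}$. Hence
$$w<L=O(M\log^2w\,\log\log w).$$
Substituting the two values of $M$ gives both lower bounds.

For the upper bounds, apply Theorem 2 with $J=k=1$, $\varepsilon=1/6$ and $A$ uniform on $[-1,1]^{dw}$. Let $y=\mathbf x-\mathbf x'$, and condition on all entries of $A$ except the one that multiplies a largest entry of $y$. This gives $\Pr[|Ay|\ge\|y\|_\infty/3]\ge2/3$. On that event, (2) yields
$$|\bar\Phi(\mathbf x)-\bar\Phi(\mathbf x')|\ge\eta\|y\|_\infty/6 .$$
The margin is therefore at least $\eta/(6Rw)=w^{-O(1)}$. ∎

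### C.2 Proof of Corollary 2

A random sign matrix $A$ with $J=O(\varepsilon^{-2}\log N)$ rows, scaled by $J^{-1/2}$, preserves all squared distances among $N$ points within $1\pm\varepsilon/2$ with probability at least $2/3$ [2]. Apply Theorem 2 to $A$ with accuracy $\varepsilon/10$. The hypotheses give $J=O(w^2)$ and $\varepsilon\ge1/w$, so the scale $c=\eta\sqrt J$ is at least $w^{-O(1)}$. This proves the upper bound.

Conversely, consider an $(N,\varepsilon)$-embedding. If $n\le\log w$, then $|\mathcal O|\le4^n\le w^2$, so the featurizer has margin $w^{-2C-3}$. Corollary 1 now gives $n=\Omega(\log w)$.

Larsen and Nelson [10] prove the following. If $(\log N)^{0.5001}/\sqrt{\min\{N,d'\}}<\varepsilon<1$, there are $N$ points in $\mathbb R^{d'}$ such that every map preserving their squared distances within $1\pm\varepsilon$ has target dimension $\Omega(\varepsilon^{-2}\log(\varepsilon^2N))$. Our hypotheses imply this condition for $d'=dw$, and also $\varepsilon^2N\ge N^{0.1}$. Rescale these points into $\mathcal I^w$. Since $|\mathcal O|\le(3n+1)^k$, we obtain $n=\Omega((\varepsilon^{-2}\log N)^{1/k})$. ∎

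### C.3 Proof of Corollary 3

(a) A readout of Matérn norm $\Lambda$ is Lipschitz in the features with constant $\Lambda\xi^{-1}\sqrt{\nu/(\nu-1)}$ [1, proof of Proposition 2]. By (1), the two feature vectors are at most $5\cdot2^{-m}\sqrt{R|\mathcal O|}$ apart. Their labels differ by $2$, and the bound follows.

(b) Concatenate independent blocks, each made of three parts:

1. a zero input, included with probability $1/2$;
2. $\mathbf p$ or $\mathbf p'$, chosen by an independent fair coin;
3. the marker $u/2$.

Take the stationary version of this process. Let $Y=+1$ if the pulse before the most recent marker is $\mathbf p$, and $Y=-1$ otherwise. The marker differs from every pulse entry, and this pulse lies within the last $2L+2$ inputs. So $Y$ is a function of the window.

The input/output process is a function of a finite Markov chain that records the current block, the position in it, and the type of the previous pulse. This chain is irreducible. It is aperiodic because the block lengths $L+1$ and $L+2$ are coprime. The process is therefore geometrically $\beta$-mixing.

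Now condition on the timing of the blocks and on the types of all other pulses. Then $Y$ is uniform, and the two possible windows satisfy (1). The two laws $P_\pm$ of the prediction $\hat y$ thus have total variation distance at most $\frac52RS\,2^{-m}$. Since $\frac12(\hat y-1)^2+\frac12(\hat y+1)^2\ge1$, the conditional mean squared error is at least
$$\int\min\{dP_+,dP_-\}\ge1-3RS\,2^{-m}.$$
Averaging over the conditioning completes the proof. ∎
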